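# Dimension-Free Settling Time for Dynamic Recovery of Block Sparse Signals under Block RIP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic system D-BSS recovers block sparse signals by solving the Group-lasso in continuous time. Its known convergence rate $1-\delta$ requires the restricted isometry property (RIP) on every active set that the trajectory visits. In this paper, the same rate is proved from every initial state, assuming block RIP with constant $\delta<1$ only at an order that covers the active set of the equilibrium. The exponential decay starts after an explicit delay, which is linear in the initial distance, inversely proportional to the margin of the inactive blocks, and independent of the dimension. For $k$-block sparse signals under block RIP of order $k+q$ with $\delta<\sqrt{q/(k+q)}$, the margin is eliminated, provided that the noise is small relative to the threshold. Exact solutions show that the rate is optimal, and that the leading constants of the delay are optimal or asymptotically optimal in stated parameter ranges.

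*Keywords:* Block Sparsity, Dynamic System, Restricted Isometry Property, Settling Time

## 1. Introduction

In multi-band sampling, source localization and related applications, the nonzero entries of a signal occur in a few blocks [2]. Such a signal $a_0\in\mathbb R^N$ is observed through

$$y=\Phi a_0+\varepsilon \tag{1}$$

with $\Phi\in\mathbb R^{M\times N}$ the measurement matrix and $\varepsilon$ the noise. Typically $M\ll N$, and $a_0$ is estimated by minimizing the Group-lasso cost

$$V(a)=\tfrac12\|y-\Phi a\|_2^2+\lambda\|a\|_{2,1},\qquad \lambda>0. \tag{2}$$

Costs of this kind can be minimized by analog circuits. The *Locally Competitive Algorithm* (LCA) [3] does so for the $\ell_1$ norm. Its block version, which also appears in [4], was analyzed by Ren et al. [1] under the name D-BSS. Their main result [1, Theorem 4] gives the exponential rate $1-\delta$, with $\delta$ a block RIP constant and the time constant set to one.

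However, their proof follows Balavoine et al. [5], where the isometry must hold on the union of each visited active set with the final one. When $M<N$, this fails as soon as too many blocks become active. For the LCA and a $k$-sparse signal, [6, Theorem 3] keeps the active set small under RIP of order $k+q$. It needs $\delta<1/3$, an initial state of norm at most $\lambda\sqrt q$, and, even without noise, a large threshold $\lambda\sqrt q\ge\frac{1+\delta}{1-3\delta}\|a_0\|_2$.

Later work allows arbitrary initial states. The closest results are those of Centorrino et al. [7, 8], who prove linear decay followed by exponential decay for a firing-rate variant of the LCA and for weakly contracting systems. Their constants involve a local contraction radius and a norm equivalence ratio, which the RIP parameters do not determine. Other bounds use Polyak–Łojasiewicz constants [9] or constants restricted to the trajectory [10], while fixed-time methods [11] change the system itself.

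This paper bounds the whole transient of the unmodified system. Write $R$ for the initial distance to the equilibrium and $\hat a$ for the equilibrium output. The contributions are the following.

Firstly, suppose that outside $k$ blocks the equilibrium state lies at least $\gamma>0$ below the threshold, and that block RIP of order $k+q$ holds with any $\delta\in(0,1)$. Then every trajectory satisfies

$$\|a(t)-\hat a\|_2\le R\exp\Big(-(1-\delta)\Big(t-\frac{R}{\gamma\kappa_0}\Big)\Big).$$

Here $\kappa_0$ is explicit, and $\kappa_0\ge2\sqrt{q(1-\delta)/(1+\delta)}$. The case $q=0$ is included, with $\kappa_0=\sqrt{1-\delta}/2$.

Secondly, if $a_0$ is $k$-block sparse, $\delta<\sqrt{q/(k+q)}$ and the noise is small relative to $\lambda$, we obtain a dimension-free settling time with no assumption on the equilibrium. For $q\ge k/3$ this RIP condition is the sharp recovery threshold [12, 13]. For example, with $q=k$, $\delta=1/3$ and no noise, accuracy $\eta\le R$ is reached within time

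$$\frac{R}{\lambda\sqrt k}+\frac32\log\frac R\eta+O\Big(\log\Big(2+\frac{R}{\lambda\sqrt k}\Big)\Big)$$

for every $\lambda>0$, with an absolute implied constant.

Thirdly, we prove matching lower bounds in the parameter ranges of Theorem 4. We also find the exact leading term of the delay for each underdetermined matrix, without RIP but with lower-order constants that depend on the problem. Blocks of length one are allowed, so all results apply to the LCA.

Section 2 fixes the model and the system. Section 3 contains the convergence analysis, Section 4 the worst-case examples, and Section 5 the conclusion.

## 2. Dynamic Recovery of Block Sparse Signals

### *2.1. Block Sparsity and Restricted Isometry*

A vector $v\in\mathbb R^N$, $N=lm$, is divided into blocks $v[1],\dots,v[l]$ of length $m$. It is $k$-block sparse if at most $k$ blocks are nonzero. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|v\|_{2,1}=\sum_s\|v[s]\|$. The vector $v_S$ keeps the blocks in $S$ and is zero elsewhere.

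Let $k\ge1$ and $q\ge0$ be integers with $k+q\le l$. The matrix $\Phi$ satisfies the block RIP [2] of order $k+q$ with constant $\delta\in(0,1)$ if

$$\mu\|v\|^2\le\|\Phi v\|^2\le L\|v\|^2,\qquad \mu=1-\delta,\quad L=1+\delta, \tag{3}$$

for all $(k+q)$-block sparse $v$.

Two constants govern the transient. For $q\ge1$ and $j\in\{0,k\}$, define

$$\kappa_j=\min_{\mu\le\nu<L}f_j(\nu),\qquad f_j(\nu)=\sqrt{\frac{q\mu L}{\nu(L-\nu)}}-\sqrt{j\Big(1-\frac\mu\nu\Big)}. \tag{4}$$

Thus $\kappa_0=2\sqrt{q\mu/L}$ for $\delta\ge1/3$, and $\kappa_0=\sqrt{qL/(2\delta)}$ for $\delta\le1/3$. Since the maximum of $(\nu-\mu)(L-\nu)$ is $\delta^2$, we have $\kappa_k>0$ exactly when $\delta<\sqrt{q/(k+q)}$. For $q=0$ we set $\kappa_0=\sqrt\mu/2$.

### *2.2. The Dynamic System*

With $G=\Phi^T\Phi$, the D-BSS system is

$$\tau\dot x=-x+(I-G)a+\Phi^Ty,\qquad a=h(x), \tag{5}$$

where $h(x)[s]=(1-\lambda/\|x[s]\|)\,x[s]$ if $\|x[s]\|\ge\lambda$, and $h(x)[s]=0$ otherwise. As in [1], we take $\tau=1$ and call block $s$ active if $\|x[s]\|\ge\lambda$. For general $\tau$, all times are multiplied by $\tau$. The vector field is Lipschitz, so solutions are unique, global and $C^1$.

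For an equilibrium $\hat x$ with output $\hat a$, the settling time is

$$T_\eta=\inf\{T\ge0:\ \|a(t)-\hat a\|\le\eta\ \text{ for all }t\ge T\}.$$

Theorem 1 (Section 3.2) treats matrices without RIP. Theorem 2 (Section 3.4) is the main result on the rate, and Theorem 3 (Section 3.5) applies it to the model (1). Theorem 4 (Section 4) gives the lower bounds.

## 3. Theoretical Analysis of D-BSS: Convergence and Settling Time

### *3.1. Equilibria and Error Variables*

Put $u=x-h(x)$, the blockwise projection of $x$ onto the ball of radius $\lambda$. The following facts are standard; compare [1, Theorem 1].

**Lemma 1.** *The equilibria of (5) are the points $\hat x=\hat a+\hat u$, where $\hat a$ minimizes $V$ and $\hat u=\Phi^T(y-\Phi\hat a)$. For an equilibrium, put $e=a-\hat a$, $w=u-\hat u$ and $b=x-\hat x=e+w$. Then*

$$\dot x=-w-Ge,\qquad \langle e[s],w[s]\rangle\ge0\ \text{ for all }s, \tag{6}$$

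$$V(a)-V(\hat a)\le\langle e,w\rangle+\tfrac12\|\Phi e\|^2. \tag{7}$$

*Proof.* We have $a=h(a+u)$ exactly when $\|u[s]\|\le\lambda$ and $\langle u[s],a[s]\rangle=\lambda\|a[s]\|$ for all $s$. This says that $u$ is a subgradient of $\lambda\|\cdot\|_{2,1}$ at $a$. Since (5) reads $\dot x=-u+\Phi^T(y-\Phi a)$, the equilibrium condition is the optimality condition for (2). Subtracting it and using monotonicity of subgradients gives (6). Finally,

$$V(a)-V(\hat a)=\tfrac12\|\Phi e\|^2-\langle\hat u,e\rangle+\lambda(\|a\|_{2,1}-\|\hat a\|_{2,1}),$$

and the last term is at most $\langle u,e\rangle$. □

We will also use an elementary comparison.

**Lemma 2.** *Let $c,r>0$. Suppose that $\psi\ge0$ is nonincreasing, $\psi^2$ is $C^1$, and $\frac12\frac{d}{dt}\psi^2\le-c(\psi-r)$. Then $\psi(t)\le2r$ for $t\ge[\psi(0)+r\log(1+\psi(0)/r)]/c$.*

*Proof.* While $\psi>2r$, the quantity $\psi+r\log(\psi/r-1)$ is positive and has derivative $\psi\dot\psi/(\psi-r)\le-c$. □

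### *3.2. Convergence Performance without RIP*

We first show that a delay proportional to the initial distance is intrinsic to D-BSS. The proof uses a weighted Euclidean norm, as in [7], and an error bound of the kind established for the Group-lasso by Tseng [14].

**Theorem 1.** *Suppose that $\ker\Phi\ne\{0\}$, and let $\kappa_\Phi=\min\{\|z\|_{2,1}:\Phi z=0,\ \|z\|=1\}$. There are $C,\rho>0$, depending on $\Phi,y,\lambda$, such that every trajectory with $\|x(0)\|\le R$ converges to an equilibrium $x_\infty$ and*

$$\|x(t)-x_\infty\|\le C\exp(-\rho(t-t_R))\quad\text{for }t\ge t_R=\frac{R}{\lambda\kappa_\Phi}+C\log(2+R).$$

*Conversely, for every $R$ some trajectory with $\|x(0)\|=R$ satisfies $\|x(t)\|\ge R-\lambda\kappa_\Phi t$.*

*Proof.* In this proof $C$ denotes constants depending only on $\Phi,y,\lambda$. By strict convexity of the squared norm, all minimizers of $V$ share the same $\Phi\hat a$ and $\hat u$. So the equilibria form the compact convex set $\mathcal E=\hat u+\mathcal A$, where $\mathcal A$ is the set of minimizers.

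Let $Q=(I+G)^{-1}$, $\|b\|_Q^2=b^TQb$ and $c=1/(1+\|G\|)$. Since $Q+QG=I$, (6) gives, for every equilibrium,

$$\tfrac12\tfrac{d}{dt}\|b\|_Q^2=-\langle e,w\rangle-w^TQw-e^TQGe\le-\langle e,w\rangle-c(\|w\|^2+\|\Phi e\|^2). \tag{8}$$

*The delay.* Fix one equilibrium and let $\psi=\|b\|_Q\le\|e\|+2\lambda\sqrt l$. Projecting $e$ onto $\ker\Phi$ shows that $\|e\|_{2,1}\ge\kappa_\Phi\|e\|-C\|\Phi e\|$. Hence

$$\langle e,w\rangle\ge\lambda\|a\|_{2,1}-\lambda\|\hat a\|_{2,1}-\langle y-\Phi\hat a,\Phi e\rangle\ge\lambda\kappa_\Phi\psi-C-C\|\Phi e\|.$$

Inserting this in (8) and maximizing over $\|\Phi e\|$ gives $\frac12\frac{d}{dt}\psi^2\le-\lambda\kappa_\Phi(\psi-r)$ for a constant $r>0$. Also $\psi$ is nonincreasing by (8), and $\psi(0)\le R+C$. By Lemma 2, $\psi\le2r$ for $t\ge t_R$.

*The exponential phase.* Let $\mathcal K$ be the polyhedral cone of vectors whose block $s$ is a nonnegative multiple of $\hat u[s]$ if $\|\hat u[s]\|=\lambda$, and is zero otherwise. Then $\mathcal A=\mathcal K\cap\{a:\Phi a=\Phi\hat a\}$.

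If $a[s]\ne0$, then $u[s]=\lambda a[s]/\|a[s]\|$. When $\|\hat u[s]\|=\lambda$, the block $a[s]$ is therefore within $\|a[s]\|\|w[s]\|/\lambda$ of its ray. Otherwise $\|w[s]\|\ge\lambda-\|\hat u[s]\|>0$. Together these give $\operatorname{dist}(a,\mathcal K)\le C\|a\|\|w\|$.

By Hoffman's bound [15], the distance to a nonempty intersection of two polyhedra is at most a constant times the sum of the distances to them. For $t\ge t_R$ we have $\|a\|\le C$, so

$$\Delta:=\min_{\hat x\in\mathcal E}\|x-\hat x\|_Q\le\|w\|+\operatorname{dist}(a,\mathcal A)\le C(\|w\|+\|\Phi e\|).$$

The squared distance to a closed convex set is $C^1$, and is differentiated by freezing the nearest point. Thus (8) gives $\frac12\frac{d}{dt}\Delta^2\le-\rho\Delta^2$ for a constant $\rho>0$. By (8) again, the $Q$-distance to each equilibrium is nonincreasing, so $\|x(t')-x(t)\|_Q\le2\Delta(t)$ for $t'\ge t$. As $\Delta(t_R)\le2r$, the upper bound follows.

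*The converse.* Let $z$ attain $\kappa_\Phi$ and take $x(0)=Rz$. Then $\frac{d}{dt}\langle z,x\rangle=-\langle z,u\rangle\ge-\lambda\kappa_\Phi$. □

In particular, when $M<N$ no bound $\|b(t)\|\le C\|b(0)\|\exp(-\rho t)$ holds uniformly in the initial state. A similar obstruction for primal–dual dynamics is noted in [16].

### *3.3. Support of the Equilibrium*

Lasso minimizers and their matrix analogues are known to be sparse or of low rank under RIP [17, 18]. We need a block version that also keeps the remaining blocks away from the threshold.

**Lemma 3.** *Assume (1) and (3) with $q\ge1$ and $a_0$ $k$-block sparse. Put $\zeta=\sqrt L\|\varepsilon\|$ and suppose that*

$$\chi:=\frac{\delta\sqrt k+\zeta/\lambda}{\sqrt{q(1-\delta^2)}}<1. \tag{9}$$

*Then there are an equilibrium $\hat x$ and a set $S$ of $k+\lfloor\chi q\rfloor$ blocks such that $\|\hat x[s]\|\le\lambda\sqrt\chi$ for $s\notin S$. Moreover, $\|\hat a-a_0\|\le(\lambda\sqrt k+\zeta)/\mu$.*

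*Proof.* Let $S_0$ be a set of $k$ blocks supporting $a_0$. Take $J\subset S_0^c$ with $|J|\le q$, and let $\bar a$ minimize $V$ among vectors supported on $U=S_0\cup J$. Put $d=\bar a-a_0$ and $\bar u=\Phi^T(y-\Phi\bar a)$. By (3),

$$\|d+\bar u_U\|=\|((I-G)d+\Phi^T\varepsilon)_U\|\le\delta\|d\|+\zeta.$$

Optimality on $U$ gives $\|\bar u_{S_0}\|\le\lambda\sqrt k$ and $\langle d,\bar u_J\rangle\ge0$. With $X=\|d+\bar u_{S_0}\|\ge\|d\|-\lambda\sqrt k$, the Cauchy–Schwarz inequality yields

$$\delta X+\sqrt{1-\delta^2}\,\|\bar u_J\|\le\sqrt{X^2+\|\bar u_J\|^2}\le\delta\|d\|+\zeta\le\delta X+\delta\lambda\sqrt k+\zeta.$$

The outer terms and the middle inequality give, respectively,

$$\|\bar u_J\|\le\lambda\chi\sqrt q,\qquad \mu\|d\|\le\lambda\sqrt k+\zeta. \tag{10}$$

Now choose $J$ so that $V(\bar a)$ is smallest. Each nonzero block of $\bar a$ has $\|\bar u[s]\|=\lambda$, so the set $J_0$ of nonzero blocks in $J$ has at most $\chi^2q<q$ elements. Hence $\bar a$ also minimizes $V$ on $S_0\cup J_0\cup\{s\}$ for every $s$. The optimality condition then holds at every block, and $\hat a=\bar a$ is a global minimizer.

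Order the blocks outside $S_0$ by decreasing $\|\hat x[s]\|$. Those of $J_0$ come first, so (10) applies with $J$ the first $q$ blocks. Since $\|\hat u[s]\|=\min\{\lambda,\|\hat x[s]\|\}$, the block in position $i=\lfloor\chi q\rfloor+1\le q$ satisfies

$$\|\hat u[s]\|\le\lambda\chi\sqrt{q/i}\le\lambda\sqrt\chi<\lambda.$$

There $\hat x[s]=\hat u[s]$. Take for $S$ the union of $S_0$ and the first $i-1$ blocks. □

### *3.4. Convergence Rate*

We now state the main theorem.

**Theorem 2.** *Assume (3). Let $\hat x$ be an equilibrium whose active set lies in a set $S$ of $k$ blocks, and let $\gamma>0$ satisfy $\|\hat x[s]\|\le\lambda-\gamma$ for $s\notin S$. Put $\sigma=\gamma\kappa_0$. Then $\hat x$ is the only equilibrium, and for every initial state, with $R=\|x(0)-\hat x\|$,*

$$\|a(t)-\hat a\|\le R\exp\big(-(1-\delta)(t-R/\sigma)\big),\qquad t\ge0. \tag{11}$$

*In particular, for $0<\eta\le R$,*

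$$T_\eta\le\frac R\sigma+\frac1{1-\delta}\log\frac R\eta .$$

*If $R\le\sigma/(2\mu)$, the delay $R/\sigma$ can be omitted. The state error $\|x(t)-\hat x\|$ is at most $1+\|I-G\|/\delta$ times the right side of (11).*

The trajectory need not be sparse, so we must transfer (3) to all vectors. Writing a vector as an average of sparse ones is the method of Cai and Zhang [12]; see also Oliveira's transfer principle [19]. We generate the average by pivotal sampling [20]. Its steps change only two blocks, which lets (3) control the variance as well.

**Lemma 4.** *Assume (3) and $|S|=k$. For every $v\in\mathbb R^N$,*

$$\|v\|\le\frac{\|\Phi v\|}{\sqrt\mu}+\frac{\|v_{S^c}\|_{2,1}}{\kappa_0}. \tag{12}$$

*If $q\ge1$ and $\kappa_k>0$, then also*

$$\|v_{S^c}\|_{2,1}-\sqrt k\,\|v_S\|\ge\kappa_k\|v\|-\frac{\kappa_k+\sqrt k}{\sqrt\mu}\|\Phi v\|. \tag{13}$$

*Proof.* For $q=0$, (12) follows from $\|\Phi v\|\ge\sqrt\mu\|v_S\|-\sqrt L\|v_{S^c}\|_{2,1}$ and $\sqrt\mu+\sqrt L\le2$. Let $q\ge1$.

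Step 1: splitting. Let $c_1\ge c_2\ge\cdots$ be the block norms of $v$ outside $S$, padded with zeros. Let $j\in\{0,\dots,q-1\}$ be the least index with

$$c_{j+1}\le\bar c:=\frac1{q-j}\sum_{i>j}c_i .$$

The index $q-1$ qualifies, so $j$ exists. If $j\ge1$, minimality gives $c_j>\bar c$. Thus $\|v_{S^c}\|_{2,1}\ge q\bar c$, and

$$\Theta:=\bar c\sqrt{q-j}\le\|v_{S^c}\|_{2,1}/\sqrt q. \tag{14}$$

Let $H$ consist of $S$ and the $j$ largest blocks outside it. Write $v=\alpha g+v'$, where $\alpha\ge0$, $g$ is a unit vector supported on $H$, and $v'=v_{H^c}$. Put $\beta=\|v'\|$. If $\bar c=0$, then $\|v\|\le\|\Phi v\|/\sqrt\mu$ and both claims follow. So assume $\bar c>0$.

Step 2: rounding. The weights $c_i/\bar c$, $i>j$, lie in $[0,1]$ and sum to the integer $q-j$. If one is fractional, then at least two are. Add a random amount to one of the two and subtract it from the other. Choose this amount to have mean zero and to take the two extreme values that keep both weights in $[0,1]$. Each such step makes another weight integral, so the process ends.

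Multiply the weights by $\bar c$ and by the unit directions of the blocks of $v'$. This gives a finite martingale that starts at $v'$ and has 2-block sparse increments $D_i$. It ends at a vector $\xi$ with $q-j$ nonzero blocks, all outside $H$, and $\|\xi\|=\Theta$. Since martingale increments are orthogonal and $k+q\ge2$,

$$\mathbb E\|\Phi\xi\|^2-\|\Phi v'\|^2=\sum_i\mathbb E\|\Phi D_i\|^2\le L\sum_i\mathbb E\|D_i\|^2=L(\Theta^2-\beta^2). \tag{15}$$

Step 3: a $2\times2$ matrix. Let $A$ be the expected Gram matrix of $\Phi g$ and $\Phi\xi/\Theta$. By (3), $\mu I\preceq A\preceq LI$. Put $\omega=-A_{12}/A_{11}$ and $\nu=A_{22}-A_{12}^2/A_{11}$, so that $A(\omega,1)^T=(0,\nu)^T$. Evaluating $(A-\mu I)(LI-A)\succeq0$ at $(\omega,1)$ gives

$$\mu L\omega^2\le(\nu-\mu)(L-\nu). \tag{16}$$

In particular, $\nu\in[\mu,L]$. Let $\beta_0=\Theta\sqrt{1-\nu/L}$. From $\mathbb E\xi=v'$ and (15),

$$\|\Phi v\|^2\ge\mathbb E\|\Phi(\alpha g+\xi)\|^2-L(\Theta^2-\beta^2)=A_{11}(\alpha-\omega\Theta)^2+L(\beta^2-\beta_0^2).$$

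Also $\langle\Phi g,\Phi v\rangle=A_{11}(\alpha-\omega\Theta)$, so $\|\Phi v\|^2\ge A_{11}(\alpha-\omega\Theta)^2$ by Cauchy–Schwarz. Combining the two bounds,

$$\|\Phi v\|^2\ge\mu\big[(\alpha-\omega\Theta)^2+(\beta-\beta_0)_+^2\big].$$

Step 4: conclusion. By (16), $\omega^2+1-\nu/L\le\nu(L-\nu)/(\mu L)$. The triangle inequality in $\mathbb R^2$ therefore gives

$$\|v\|=\sqrt{\alpha^2+\beta^2}\le\frac{\|\Phi v\|}{\sqrt\mu}+\Theta\sqrt{\frac{\nu(L-\nu)}{\mu L}}.$$

Similarly,

$$\|v_S\|\le\alpha\le\frac{\|\Phi v\|}{\sqrt\mu}+\Theta\sqrt{\frac{(\nu-\mu)(L-\nu)}{\mu L}}.$$

The first bound, (4) and (14) prove (12). For (13), add $\kappa_k$ times the first bound to $\sqrt k$ times the second. Then use (14) and the following consequence of (4):

$$\kappa_k\sqrt{\nu(L-\nu)}+\sqrt{k(\nu-\mu)(L-\nu)}\le\sqrt{q\mu L}.\qquad\square$$

*Proof of Theorem 2.* Let $\phi(t)$ be the distance from $x(t)$ to the closed convex set

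$$\{x:\ x_S=\hat x_S,\ \ \|x[s]\|\le\lambda\text{ for }s\notin S\},$$

which contains $\hat x$. The difference between $x$ and its projection onto this set is $e+w_S$. Hence $\phi^2$ is $C^1$, $\phi(0)\le R$, and $\|e\|\le\phi$ by (6). Differentiating with (6),

$$-\tfrac12\tfrac{d}{dt}\phi^2=\langle e,w\rangle+\|w_S\|^2+\|\Phi e\|^2+\langle\Phi e,\Phi w_S\rangle. \tag{17}$$

We complete the square with $v=e+\frac12w_S$. The right side of (17) becomes

$$\|\Phi v\|^2+\langle e,w_{S^c}\rangle+\Big[\langle e,w_S\rangle+\|w_S\|^2-\tfrac14\|\Phi w_S\|^2\Big].$$

For $s\notin S$ we have $v[s]=e[s]=a[s]$ and $\hat u[s]=\hat x[s]$, so

$$\langle e[s],w[s]\rangle=\lambda\|a[s]\|-\langle a[s],\hat x[s]\rangle\ge\gamma\|v[s]\|.$$

Next, $\phi^2-\|v\|^2=\langle e,w_S\rangle+\frac34\|w_S\|^2\ge0$. Since $1-L/4\ge3\mu/4$, the bracket is at least $\mu(\phi^2-\|v\|^2)$. Therefore

$$-\tfrac12\tfrac{d}{dt}\phi^2\ge\|\Phi v\|^2+\gamma\|v_{S^c}\|_{2,1}+\mu(\phi^2-\|v\|^2).$$

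Let $\theta=\min\{\|v\|,\|v_{S^c}\|_{2,1}/\kappa_0\}$, so that $0\le\theta\le\|v\|\le\phi$. By (12), $\|\Phi v\|^2\ge\mu(\|v\|-\theta)^2$. Hence

$$-\tfrac12\tfrac{d}{dt}\phi^2\ge\mu(\phi^2-2\theta\|v\|+\theta^2)+\sigma\theta\ge\mu(\phi-\theta)^2+\sigma\theta. \tag{18}$$

In particular, $\phi$ is nonincreasing. By Cauchy–Schwarz,

$$\phi^2\le\big(\mu(\phi-\theta)^2+\sigma\theta\big)\Big(\frac1\mu+\frac\theta\sigma\Big).$$

Using $\theta\le\phi$, we conclude that while $\phi>0$,

$$\frac{d}{dt}\Big(\frac{\log\phi}{\mu}+\frac\phi\sigma\Big)\le-1. \tag{19}$$

Integration gives (11). If $R\le\sigma/(2\mu)$, the right side of (18) is at least $\mu\phi^2$ at all times, which removes the delay.

Finally, $\dot b=-b+(I-G)e$, so

$$\|b(t)\|\le R\exp(-t)+\|I-G\|\int_0^t\exp(t'-t)\|e(t')\|\,dt'.$$

Inserting (11) gives the state bound. Every trajectory thus converges to $\hat x$, which proves uniqueness. □

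**Remark 1.** *A positive $\gamma$ always exists, because blocks outside the active set lie strictly below the threshold. With $q=0$, Theorem 2 therefore gives the rate of [1, Theorem 4] from block RIP at the size of the final active set alone. Blocks in $S$ may lie exactly on the threshold, and all $l$ blocks may become active during the transient.*

### *3.5. Settling Time for Block Sparse Signals*

We now remove the assumption on the equilibrium. The sharper delay comes from reading the null space inequality (13) as a growth bound, an idea due to Roulet, Boumal and d'Aspremont [21].

**Theorem 3.** *Assume (1), (3) and (9), with $q\ge1$ and $a_0$ $k$-block sparse. Then the equilibrium is unique, and (11) holds with $\sigma=\lambda(1-\sqrt\chi)\sqrt{1-\chi}\,\kappa_0$. Moreover, for every initial state and $0<\eta\le R=\|x(0)-\hat x\|$,*

$$T_\eta\le\frac{R}{\lambda\kappa_k}+\frac1{1-\delta}\log\frac R\eta+C\log\Big(2+\frac{R}{\lambda\sqrt q}\Big), \tag{20}$$

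*where $C$ depends only on $\delta$, $k/q$ and $\chi$. Without noise, (9) is the condition $\delta<\sqrt{q/(k+q)}$, and every $\lambda>0$ is allowed.*

*Proof.* Take $\hat x$ and $S$ from Lemma 3, and let $p=\lfloor\chi q\rfloor$. Apply Theorem 2 with $(k+p,q-p)$ in place of $(k,q)$ and $\gamma=\lambda(1-\sqrt\chi)$. Since $q-p\ge(1-\chi)q$ and $\kappa_0$ is proportional to $\sqrt q$ for $q\ge1$, both (11) and (19) hold with the stated $\sigma$.

We derive a second inequality for the same $\phi$. As $L\le2$,

$$\langle\Phi e,\Phi w_S\rangle\ge-\tfrac12\|\Phi e\|^2-\|w_S\|^2.$$

So (17) and (7) give

$$-\tfrac12\tfrac{d}{dt}\phi^2\ge V(a)-V(\hat a)\ge V(a)-V(a_0).$$

Let $d=a-a_0$ and $Z=\|\varepsilon\|+\lambda(\kappa_k+\sqrt k)/\sqrt\mu$. Condition (9) implies $\kappa_k>0$. Applying (13) on a set $S_0$ of $k$ blocks supporting $a_0$,

$$\begin{aligned}V(a)-V(a_0)&\ge\tfrac12\|\Phi d\|^2-\|\varepsilon\|\|\Phi d\|+\lambda\big(\|d_{S_0^c}\|_{2,1}-\sqrt k\|d_{S_0}\|\big)\\&\ge\tfrac12\|\Phi d\|^2-Z\|\Phi d\|+\lambda\kappa_k\|d\|\\&\ge\lambda\kappa_k\|d\|-\tfrac12Z^2.\end{aligned}$$

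Also $\phi\le\|d\|+\|\hat a-a_0\|+2\lambda\sqrt{k+q}$. By Lemma 3, we obtain $\frac12\frac{d}{dt}\phi^2\le-\lambda\kappa_k(\phi-r)$ with

$$r=2\lambda\sqrt{k+q}+\frac{\lambda\sqrt k+\zeta}{\mu}+\frac{Z^2}{2\lambda\kappa_k}.$$

Lemma 2 bounds the time at which $\phi\le\min\{R,2r\}$. Integrating (19) from that time gives

$$T_\eta\le\frac{R+r\log(1+R/r)}{\lambda\kappa_k}+\frac{2r}\sigma+\frac1\mu\log\frac R\eta .$$

Each of $r$, $\sigma$ and $\lambda\kappa_k$ equals $\lambda\sqrt q$ times a positive function of $\delta$, $k/q$ and $\chi$. Since $r\ge\lambda\sqrt q$, (20) follows. □

**Remark 2.** *The output bounds use $R$ only through $\phi(0)\le R$. For a system started at rest, $\phi(0)=\|\hat x_S\|$, so $R$ may be replaced by $\|a_0\|+r$. Compared with [6], the restriction $\lambda\sqrt q\gtrsim\|a_0\|$ disappears, and a smaller threshold costs a delay with leading term $\|a_0\|/(\lambda\kappa_k)$.*

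## 4. Worst-Case Examples

In this section, the bounds are tested against exact solutions of (5). The matrices in parts (ii) and (iii) are scaled projections of the type used by Cai and Zhang [12]. We write $\mathbf 1_S$ for the vector with a one in the first entry of each block in $S$ and zeros elsewhere.

**Theorem 4.** *Fix the block length and $\lambda,\eta>0$. Below, $O(1)$ is independent of $R$.*

*(i) For all $k,q,\delta,R$, there is a noiseless instance of Theorem 2 with $a_0$ $k$-block sparse and $\|a(t)-\hat a\|=R\exp(-(1-\delta)t)$.*

*(ii) Let $k$ be even, $q\ge1$ and $\delta\ge\frac{k+q}{k+3q}$. There are instances of Theorem 2 with $\gamma=\lambda$, arbitrarily large $R$, and*

$$T_\eta\ge\frac{R}{\gamma\kappa_0}-O(1).$$

*For any fixed $\delta\in(0,1)$ and even $k$, the same holds with $(1+o(1))\kappa_0$ in place of $\kappa_0$ as $q\to\infty$.*

*(iii) Fix $k/q$ and $\delta$ with $\frac{k+q}{k+5q}\le\delta<\sqrt{\frac q{k+q}}$. There are noiseless instances of Theorem 3 with arbitrarily large $R$ and*

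$$T_\eta\ge\frac{R}{\lambda\kappa'}-O(1),$$

*where $\kappa'/\kappa_k\to1$ as $q\to\infty$.*

*Proof.* For (i), take $\Phi=\sqrt\mu I$ and $a_0=(1+\lambda/\mu)\mathbf 1_S$ with $|S|=k$. Then $\hat a=\mathbf 1_S$, $\hat u=\lambda\mathbf 1_S$, and $x(t)=\hat x+R\exp(-\mu t)\mathbf 1_S/\sqrt k$ solves (5).

Parts (ii) and (iii) share one construction.

*The matrix.* Call an integer $n>q$ admissible if

$$\nu:=L\Big(1-\frac qn\Big)\ge\nu_0:=\frac{\mu L(k+q)}{qL+k\mu}.$$

Note that $\mu<\nu_0<L$. Take $l=k+n$ blocks, split into $S$ and $U$ with $|S|=k$. Let $z$ be a unit vector supported on the first entries of the blocks, with values $\sqrt{\mu/(\nu n)}$ on $U$ and $\pm\sqrt{(1-\mu/\nu)/k}$ on $S$.

Admissibility says that the entries on $S$ are at least as large in modulus as those on $U$. So outside any $k+q$ blocks, $z$ has squared norm at least $(n-q)\mu/(\nu n)=\mu/L$. By Cauchy–Schwarz, a matrix $\Phi\in\mathbb R^{(N-1)\times N}$ with $G=L(I-zz^T)$ satisfies (3). Also $\langle z,\mathbf 1_U\rangle=f_0(\nu)$.

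*The equilibrium.* Suppose that the signs make $\vartheta=-\langle z,\mathbf 1_S\rangle/f_0(\nu)$ lie in $[0,1)$. For large $B$, set

$$\hat a=B\mathbf 1_S,\qquad \hat u=\lambda(\mathbf 1_S+\vartheta\mathbf 1_U),\qquad y=\Phi(\hat a+\hat u/L).$$

Since $\hat u\perp z$, we have $\Phi^T(y-\Phi\hat a)=\hat u$. Thus $\hat a+\hat u$ is an equilibrium with margin $\gamma=\lambda(1-\vartheta)$. Subtracting a multiple of $z$ from $\hat a+\hat u/L$ cancels its entries on $U$, so $y=\Phi a_0$ with $a_0$ supported on $S$.

*The trajectory.* Put

$$\varrho(t)=B-\gamma f_0(\nu)t,\qquad e(t)=\varrho(t)z-\frac\gamma L\mathbf 1_U,\qquad w=\gamma\mathbf 1_U .$$

While $\varrho(t)$ exceeds a constant independent of $B$, the first entry of every block of $a=\hat a+e$ is positive. Since $u=\hat u+w=\lambda\mathbf 1_{S\cup U}$, we then have $a=h(a+u)$. Moreover,

$$-w-Ge=-\gamma f_0(\nu)z=\dot e .$$

So $x=a+u$ solves (5) on this interval. As $R=B+O(1)$ and $\|e(t)\|\ge\varrho(t)-O(1)$,

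$$T_\eta\ge\frac{R}{\gamma f_0(\nu)}-O(1). \tag{21}$$

*Part (ii).* Take equally many signs of each kind, so that $\vartheta=0$. The choice $n=2q$ is admissible exactly when $\delta\ge(k+q)/(k+3q)$. In that case $\delta>1/3$ and $f_0(\nu)=f_0(L/2)=\kappa_0$. For general $\delta$, take the least admissible $n\ge2q$. As $q\to\infty$ we have $\nu_0\to\mu$, so $\nu\to\max\{\mu,L/2\}$, the minimizer of $f_0$.

*Part (iii).* Take all signs negative. Then $(1-\vartheta)f_0(\nu)=f_k(\nu)\ge\kappa_k>0$. So $\vartheta\in(0,1)$, and (21) holds with denominator $\lambda f_k(\nu)$.

On $(\mu,L)$, the derivative $f_k'(\nu)$ has the sign of the increasing function

$$\frac{2\nu-L}{L-\nu}-\sqrt{\frac{k\mu(L-\nu)}{qL(\nu-\mu)}}. \tag{22}$$

The assumption $\delta\ge(k+q)/(k+5q)$ is equivalent to $\nu_0\le2L/3$. For $\nu<\nu_0$, the first term of (22) is then below one and the second is above one. Hence the minimizer $\nu_*$ of $f_k$, which depends only on $\delta$ and $k/q$, satisfies $\nu_*\ge\nu_0$. The integer $n=\lceil qL/(L-\nu_*)\rceil$ is therefore admissible, and $\nu\to\nu_*$ as $q\to\infty$. Take $\kappa'=f_k(\nu)$. □

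For $q=k$ and $\delta=1/3$, (22) vanishes at $\nu=8/9$ and $\kappa_k=\sqrt k$. This is the example given in the Introduction.

## 5. Conclusion

D-BSS converges at the rate $1-\delta$ from every initial state once block RIP covers the active set of the equilibrium. The preceding delay is at most $R/(\gamma\kappa_0)$, whatever the dimension and the active sets visited. For block sparse signals satisfying (9), the settling time is bounded by (20), with leading term $R/(\lambda\kappa_k)$. The rate and the delay constants are shown to be optimal separately, on different instances, and the latter only in the regimes of Theorem 4. The best delay constants for the remaining parameters are not determined here.
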